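# Universal communication with bounded computation: compression and the role of feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can one communicate over an unknown channel when the encoder and the decoder must be efficient algorithms? For the binary additive channel with an individual noise sequence, the reference class is taken to be all block systems with output feedback that run in time polynomial in their block length and $\log n$. Here $n$ is the transmission length, and the block length is $n^{o(1)}$. The capacity of this class equals one minus the best compression ratio that equally restricted compressors achieve on the noise. For any $\eta>0$, one system with output feedback and common randomness attains this capacity on every sequence in time $O(n^{1+\eta})$.

Feedback is essential to this equivalence when the compressor is a black box. There is then a memoryless additive channel with $k$-bit symbols and normalized Shannon capacity $1-\rho$ on which the best rate of systems of size $2^{o(k)}$ with feedback rate $\phi$ is $(1-\rho)\min\{\phi,1\}$. Under the strong vector decisional Diffie–Hellman assumption, there is an explicit memoryless channel on which polynomial-size codes carry $O(\log k)$ bits per use without feedback and $k-o(k)$ bits with it. Similar gaps follow from learning parity with noise for linear codes, and from one-way functions when only the decoder must be efficient.

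## I. Introduction

Consider the binary channel $\mathbf y=\mathbf x\oplus\mathbf z$, where the noise $\mathbf z$ is a fixed but unknown sequence. Lomnitz and Feder [1] showed that no repeated block code, even one designed for $\mathbf z$, exceeds the rate $1-\rho(\mathbf z)$, where $\rho$ is the finite-state compressibility of Ziv and Lempel [2]. Extending work of Shayevitz and Feder [3], they also gave a universal feedback system that attains this rate. It rests on a general principle: a sequential compressor that spends $L$ bits on $n$ noise symbols yields the rate $1-L/n$. Misra and Weissman [4] proved that $1-\rho(\mathbf z)$ is exactly the capacity for finite-state systems with feedback. More general channels are treated in [5], [6].

This theory does not account for running time. The reference systems lack abilities that simple programs have, while the universal decoder of [1] runs the compressor on every candidate codeword.

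Efficient schemes are known for particular noise models. These include finite-state channels with feedback, treated by Ooi and Wornell [8] following Ahlswede [7], noise of bounded weight [9], and memoryless distortion of short blocks [10]. On the negative side, Yasunaga [11] showed that noise of low entropy can be impossible to correct efficiently, for example when it is pseudorandom. Meyer et al. [12] obtained a gap of this kind for two-way quantum communication, and related the computational capacity to distillable entanglement. These results do not identify which property of the noise determines the efficient rate of a classical additive channel, or whether feedback changes that rate.

This paper addresses both questions.

The first contribution is an equivalence between compression and feedback communication that preserves running time. Any block compressor becomes a feedback system with linear overhead. Any block feedback system, linear or not, becomes a compressor. This gives an exact capacity formula for efficient block systems on individual noise, and a universal system that runs in nearly linear time. For memoryless additive noise on large symbols, it shows that the efficient feedback capacity is determined by compression-based entropy in the sense of Yao [13].

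The second contribution concerns the need for feedback. Feedback does not increase the Shannon capacity of memoryless channels [14] or of discrete additive channels [15], and the system of [1] needs only a vanishing feedback rate. With bounded computation and a black-box compressor, however, the rate can be proportional to the feedback rate. Under a published cryptographic assumption, feedback raises the normalized efficient capacity of an explicit memoryless channel from zero to one.

Section II gives the motivation and Section III outlines the arguments. Section IV contains the definitions. Section V presents the capacity formula and the universal system. Section VI determines the feedback rate needed with a black-box compressor, and Section VII gives explicit channels. Section VIII discusses the restrictions of the results.

## II. Motivation

Let $\mathbf z$ be the binary Champernowne sequence, which lists the integers in base two. It is normal, so $\rho(\mathbf z)=1$ and its finite-state capacity is zero. Yet a short program computes its $t$-th bit in time polynomial in $\log t$ and cancels it. A reference class meant to represent what a designer can build should therefore include efficient programs.

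Once it does, the link between compression and communication is no longer evident. Suppose each noise block is $A^{-1}\mathbf e$, where $\mathbf e$ is sparse and $A$ is a random invertible matrix, announced after the block is sent. The noise is easy to compress: multiply it by $A$. The receiver, however, sees in effect $A\mathbf x\oplus\mathbf e$, and the matrix has destroyed the structure of the code.

A transmitter that sees the output is in a better position. It obtains the noise by subtraction and can compress it directly. Feedback may thus replace a search at the receiver by a computation at the transmitter.

## III. Overview of the main results

To turn a compressor into a communication system, the transmitter describes each noise block inside a later input block, and fills the remaining space with message bits. The receiver decodes backwards. This is the idea of [7], [8], whose adaptation to individual noise was considered difficult in [1].

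There are two obstacles. Any block may be incompressible, and there may be no usable period at the end in which to deliver the last description. The first is handled by linking each description to the most recent compressible block. The second is handled by sending the latest link slowly and continually through randomly placed pilot blocks, in which the compressor serves as a detector. Randomly placed control symbols were used earlier in [3], [9].

For the converse, the output of a feedback system determines both the message and the noise. A compressor can therefore simulate the system, using its own earlier output as the message. Each block adds $k$ bits to that output and removes the bits the system delivered. This is an instance of bits-back coding [16].

For the bound on feedback, the noise is drawn from the image of a random injection. Such noise has no visible structure until one party knows an entire noise block. If the receiver is the first to know it, then it already knew the input, and the block conveys almost nothing. If the transmitter is the first, it must have received about a full block of feedback.

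The main explicit channel imitates this behavior. Its output locks the input under a short random key, and locks the key under the input.

## IV. Channel model and definitions

### A. Notation

Logarithms are in base 2, and $h_b$ is the binary entropy function. The length of a string $\mathbf u$ is $|\mathbf u|$. When a block length $k$ is fixed, $\mathbf z_i$ denotes the $i$-th block of $\mathbf z$. A quantity is *negligible* if it is $k^{-\omega(1)}$.

### B. Channel model

The channel is $\mathbf y=\mathbf x\oplus\mathbf z$. The two ends may share random coins, independent of $\mathbf z$. With *output feedback*, the encoder learns each output before choosing the next input.

A *rate-adaptive system* has an unlimited supply of message bits. After $n$ channel uses, its decoder chooses a rate $R$ and outputs $nR$ bits. It is correct if these bits are a prefix of the message.

### C. Efficient block capacity and compressibility

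**Definition 1 (Block system).** In block $i$, the encoder receives $k$ uniform message bits and sends $k$ symbols with output feedback. The decoder outputs a string of at most $k$ bits. Both may depend on $i$ and on fresh common coins, but not on earlier blocks. The *credit* of the block is the length of the decoded string if it is a prefix of the message, and zero otherwise. Its expectation under the noise $\mathbf z_i$ is denoted $c_i$.

Errors carry no penalty beyond the lost credit. This strengthens the converse. The systems constructed below have vanishing error probability.

**Definition 2 (Block compressor).** For each $i$, there are maps $\mathsf C_i:\{0,1\}^k\to\{0,1\}^*$ and $\mathsf D_i$, which may depend on fresh common coins. They satisfy $\mathsf D_i(\mathsf C_i(\mathbf u))=\mathbf u$ for every $\mathbf u$ and every value of the coins. The *saving* on $\mathbf u$ is
$$\sigma_i(\mathbf u)=\max\{k-|\mathsf C_i(\mathbf u)|,0\}.$$

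**Definition 3 (Efficient block capacity).** A block system or compressor is *efficient* if both of the following hold.

1. For transmission length $n$, its block length $k=k(n)$ satisfies $k\to\infty$ and $k=n^{o(1)}$.
2. It is implemented by one finite program, which also receives $(n,k,i)$ and runs in time polynomial in $k+\log n$ per block.

The *efficient block (EB) capacity* and *compressibility* of an infinite sequence $\mathbf z$ are
$$C_{\rm EB}(\mathbf z)=\sup\ \liminf_{n\to\infty}\frac1n\sum_{i\le n/k}c_i,\qquad
\rho_{\rm EB}(\mathbf z)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{i\le n/k}\mathbb E|\mathsf C_i(\mathbf z_i)|.$$
The supremum is over efficient systems and the infimum is over efficient compressors. Both may be chosen knowing $\mathbf z$.

### D. Memoryless channels with large symbols

Running time is also meaningful for a sequence of memoryless channels with input alphabets $\{0,1\}^k$, $k\to\infty$. A *code* sends $K$ uniform bits in $b\le\mathrm{poly}(k)$ uses, and its rate is $K/(bk)$. In a *feedback code*, each output symbol is returned to the encoder after its use.

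A code is *efficient* if its encoder and decoder are circuits of size $\mathrm{poly}(k)$. These may be designed knowing the channel, and any coins may be fixed at their best values. A rate is *attained* if a sequence of codes reaches it in the limit with vanishing error probability.

## V. Efficient universal communication over the additive channel

### A. A bound on the rate of block systems

**Theorem 1.** Every block system of length $k$ yields a block compressor of length $k^2$ whose expected output length on any noise blocks $\mathbf z_1,\ldots,\mathbf z_k$ is
$$k^2+2k-\sum_{i=1}^k c_i .$$
Compression and decompression each run the encoder and the decoder at most once per block of length $k$, with $\mathrm{poly}(k)$ additional work.

The proof is in Appendix A.

### B. From a compressor to a communication system

**Theorem 2.** Let $n=bk$ with $b\ge k$, and let $0<\epsilon<1$. For every block compressor of length $k$, there is a rate-adaptive system with output feedback and common randomness that has the following property. For every noise sequence, message, and value of the compressor's coins, with probability at least $1-\epsilon-2e^{-k/3}$ it decodes correctly at a rate
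$$R\ \ge\ \frac1n\sum_{i=1}^b\sigma_i(\mathbf z_i)-\frac{8k}{\sqrt n}-\frac{\log(n/\epsilon)+3}{k}. \tag{1}$$
Each end makes at most two calls per block to the compressor or decompressor, and does $O(n)$ other work. Feedback is needed only at the end of each block.

The scheme and its analysis are in Appendix B. The compressor need not supply probabilities or operate sequentially within a block.

### C. Universally attaining the EB capacity

**Theorem 3.** For every binary sequence $\mathbf z$,
$$C_{\rm EB}(\mathbf z)=1-\rho_{\rm EB}(\mathbf z). \tag{2}$$
Moreover, for every $\eta>0$ there is one rate-adaptive system, with output feedback, common randomness and running time $O(n^{1+\eta})$, that attains this capacity universally. That is, for every $\mathbf z$ and $\delta>0$, the probability that it decodes correctly at a rate of at least $C_{\rm EB}(\mathbf z)-\delta$ tends to one.

**Corollary 3.1.** For every $\mathbf z$, $C_{\rm EB}(\mathbf z)\ge1-\rho(\mathbf z)$. The system therefore attains the target rates of [1] and [4]. On the Champernowne sequence, the two sides are $1$ and $0$.

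**Corollary 3.2.** Consider a memoryless additive channel with noise $Z\in\{0,1\}^k$. Let $h_{\rm eff}$ be the infimum of
$$\limsup_{k\to\infty}\frac{\mathbb E|\mathsf C(Z_1,\ldots,Z_b)|}{bk}$$
over all $b\le\mathrm{poly}(k)$ and all lossless compressor–decompressor pairs of size $\mathrm{poly}(k)$. The supremum of the rates attained by efficient feedback codes is $1-h_{\rm eff}$.

The proofs are in Appendix C.

## VI. The feedback rate needed by an efficient system

The system of Theorem 2 uses one feedback bit per channel bit. This section shows that no less will do for a construction that treats the compressor as a black box.

### A. A definition of black-box systems

Let $G:\{0,1\}^\ell\to\{0,1\}^k$ be an injection. The noise blocks are $Z_i=G(S_i)$, where the *seeds* $S_i$ are independent and uniform. The Shannon capacity is $1-\ell/k$ per bit, with or without feedback.

Both ends may query an oracle. A *forward query* $s$ returns $G(s)$. An *inverse query* $v$ returns its seed, or reports that $v$ is outside the image. The oracle is thus an optimal compressor and decompressor for the noise.

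**Definition 4.** A system is *$T$-bounded* if its encoder and receiver are deterministic circuits with oracle gates whose joint description has fewer than $T$ bits. In particular, it makes at most $T$ queries and uses $n=bk\le T$ channel bits. It sends $K$ uniform message bits, at rate $R=K/n$.

After every channel bit, the receiver may send feedback computed from all it has seen. The *feedback rate* is $\phi=B/n$, where $2^B$ is the number of feedback transcripts, including their timing, that are possible as the received sequence and the oracle vary.

The circuits may be designed with full knowledge of $G$. Randomized systems are covered by fixing their coins.

### B. The trade-off between rate and feedback

**Theorem 4.** For all integers $15\le\ell<k$, there is an injection $G$ with the following property. For every integer $8\le T\le2^{\ell/5}$, every $T$-bounded system whose success probability exceeds $6/T$ satisfies
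$$R\le\Big(1-\frac\ell k\Big)\min\{\phi,1\}+\frac{10\log T}{k}. \tag{3}$$
Conversely, fix $\phi>0$. For every $G$, there are $\mathrm{poly}(k)$-bounded systems with feedback rate at most $\phi$, rate at least $(1-\ell/k)\min\{\phi,1\}-o(1)$, and vanishing error probability.

With $\ell=\lfloor\rho k\rfloor$ and $0<\rho<1$, the capacity for systems of size $2^{o(k)}$ is therefore exactly $(1-\rho)\min\{\phi,1\}$. In particular, the search in [1, Theorem 2] cannot be replaced by a subexponential procedure that works for every black-box compressor and keeps the feedback rate small.

### C. Proof of Theorem 4

#### 1) Upper bound on the rate (reverse part)

A *record* is a list of queries with their answers. The bound is first proved for a random oracle conditioned on a short record, and is then transferred to a fixed oracle by a moment argument. These two techniques come from [17], [18].

**Lemma 1.** Let $8\le T\le2^{\ell/5}$. Let $G$ be a uniform injection, conditioned on a record $\tau$ of at most $4T^2$ queries. Suppose a $T$-bounded system has $B\le n$ and
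$$K\ge(1-\ell/k)B+10\,b\log T. \tag{4}$$
Then its success probability, averaged over $G$, is at most $3/T$.

*Proof.* Every record below includes $\tau$ and has at most $4T^2+2T\le2^{\ell-1}$ entries. Given a record, $G$ is a uniform injection from the seeds not in it to the values not in it.

Call a query *fresh* if its argument is not in the current record. A fresh inverse query returns any specified seed with probability at most $2^{1-k}$. It is a *hit*, meaning that it returns some seed, with probability at most $2^{\ell+1-k}$. Also, if each of $Q$ adaptive queries has some property with conditional probability at most $p$, then at least $j$ of them have it with probability at most $(Qp)^j$.

A query *touches* block $i$ if it is the forward query $S_i$ or the inverse query $Z_i$. Order the queries of both ends in time, and set
$$a=\left\lfloor\frac{B+\log T}{k-\log(2T^2)}\right\rfloor .$$
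Three exceptional events are bounded first.

*Event $E_0$: two seeds coincide, or a seed occurs in $\tau$.* Its probability is at most $b(b+4T^2)2^{-\ell}$. Since $G$ is injective, this event is determined by $\tau$ and $Z_1,\ldots,Z_b$.

*Event $E_1$: $E_0$ fails, and some block is first touched by a forward query.* Condition on the message and on noise values for which $E_0$ fails. Then $G$ is uniform among the injections that agree with $\tau$ and have these values in their image. The whole transmission is a deterministic query algorithm.

By symmetry, the seed of an untouched block is uniform among the seeds not yet in the record. There are at least $2^{\ell-1}$ of them. Hence $\Pr(E_1)\le Tb\,2^{1-\ell}$, and
$$\Pr(E_0)+\Pr(E_1)\le7T^32^{-\ell}\le1/T.$$

*Event $E_2$: $E_0$ fails, and more than $a$ blocks are first touched by inverse queries of the encoder.* Condition on the message and the seeds, which are independent of $G$. For each possible feedback transcript, run the encoder alone with that transcript. If $E_2$ occurs, then in one of these runs at least $a+1$ fresh inverse queries return elements of $\{S_1,\ldots,S_b\}$. Thus
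$$\Pr(E_2)\le2^B\big(Tb\,2^{1-k}\big)^{a+1}\le1/T.$$

Now let $\mathcal A$ be the event that decoding succeeds and none of $E_0,E_1,E_2$ occurs. For a fixed $\mathbf y\in\{0,1\}^n$, define a query algorithm, the *replay* of $\mathbf y$:

1. Run the entire receiver on $\mathbf y$, obtaining a message and a feedback transcript.
2. Run the encoder on this message and transcript, obtaining $\mathbf x$.
3. Make the inverse queries $\mathbf y_i\oplus\mathbf x_i$, for $i=1,\ldots,b$.

The replay makes at most $2T$ queries. For a fixed $G$, it reconstructs the message and noise of any successful transmission with output $\mathbf y$. There is therefore at most one such transmission, and it has probability $2^{-K-\ell b}$.

Suppose this transmission lies in $\mathcal A$. Then at least $b-a$ blocks are either untouched or first touched by an inverse query of the receiver. An untouched block gives a fresh hit in step 3. A block of the second kind gives a fresh hit in step 1, because the receiver runs first in the replay.

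For each fixed $\mathbf y$ and $a\le b$, the probability over $G$ of at least $b-a$ fresh hits is at most $(4T\,2^{\ell-k})^{b-a}$. Summing over $\mathbf y$,
$$\Pr(\mathcal A)\le2^{kb}\,2^{-K-\ell b}\big(4T\,2^{\ell-k}\big)^{b-a}\le2^{-K+(k-\ell)a}(4T)^b. \tag{5}$$
If $a>b$, the last bound follows directly from $\Pr(\mathcal A)\le2^{kb-K-\ell b}$.

Put $\theta=\log(2T^2)/k$. Then $\theta<1/2$, so $(1-\theta)^{-1}\le1+2\theta$. Since $B\le bk$,
$$(k-\ell)a\le(1-\ell/k)B+2b\log(2T^2)+2\log T.$$
Together with (4) and $\log T\ge3$, this gives $(k-\ell)a+b\log(4T)+\log T\le K$. Hence $\Pr(\mathcal A)\le1/T$, and the lemma follows. ∎

Now fix $T$ and a $T$-bounded system that violates (3). Let $q(G)$ be its success probability. If $B>n$, counting outputs as above gives $q(G)\le2^{(k-\ell)b-K}\le1/T$ for every $G$.

If $B\le n$, draw a uniform $G$ and run the system $2T$ times on it, with independent messages and seeds. Each run, including the generation of its noise, uses at most $2T$ queries. Given the earlier runs, $G$ is uniform subject to their record, so Lemma 1 applies to the next run. Therefore
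$$\mathbb E\,q(G)^{2T}\le(3/T)^{2T},\qquad\text{and so}\qquad \Pr\{q(G)>6/T\}\le2^{-2T}.$$
There are fewer than $2^T$ descriptions for each $T$, and $\sum_{T\ge8}2^{-T}<1$. Some $G$ therefore works for all of them.

#### 2) Lower bound on the rate (direct part)

Compress a block to its seed when it has one, and leave it unchanged otherwise. The saving on every noise block is $k-\ell$. Take $b=k^3$, feed back only the first $\lfloor b\min\{\phi,1\}\rfloor$ blocks, and apply Theorem 2 to these blocks with $\epsilon=1/k$. Fixing the coins gives the required system. ∎

## VII. Explicit memoryless channels

The oracle can be replaced by cryptographic assumptions. All hardness assumptions in this section are against polynomial-size circuits.

### A. Arbitrary codes

The following is the strong vector decisional Diffie–Hellman assumption of Bitansky and Canetti [19], with the groups indexed to suit the input length.

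**Assumption SVDDH.** There are groups of prime order $p=p_k>2^{k+2}$, with efficient representation, sampling and operations, for which the following holds. Let $t\le\mathrm{poly}(k)$, and let $(a_1,\ldots,a_t)\in(\mathbb Z_p^*)^t$ have any distribution for which $\max_{j,a}\Pr(a_j=a)$ is negligible. Let $g_1,\ldots,g_t$ be independent uniform generators. Then $(g_j,g_j^{a_j})_{j\le t}$ is computationally indistinguishable from the same list with independent uniform exponents in $\mathbb Z_p^*$.

For a string $u$ of at most $k+1$ bits, let $[u]$ be the integer with binary expansion $1u$. Let $\mathcal O(u)=(g,g^{[u]})$, with a fresh uniform generator $g$. This pair allows any guess of $u$ to be tested.

On input $x\in\{0,1\}^k$, the channel draws a uniform key $s$ of $\lambda=\lceil\sqrt k\rceil$ bits and outputs
$$\big(\mathcal O(x\,s_j)\big)_{j\le\lambda},\qquad\big(\mathcal O(s\,x_j)\big)_{j\le k}. \tag{6}$$
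Here juxtaposition is concatenation, and $s_j,x_j$ are single bits. Locking a string bit by bit follows Canetti and Dakdouk [20]. The output determines the input, so the Shannon capacity is $k$ bits per use.

**Theorem 5.** On the channel (6), an efficient feedback code has rate $1-O(k^{-1/2})$ and zero error probability. Under SVDDH, every sequence of codes without feedback, with a polynomial-size decoder and success probability at least $1/\mathrm{poly}(k)$, carries $O(\log k)$ bits per use. This bound holds even if the encoder is unrestricted.

The order $\log k$ is attained by using only polynomially many inputs and testing them all. The proof of the theorem is in Appendix D.

### B. Linear codes

For linear codes, a standard assumption suffices. *Learning parity with noise* (LPN) [21] at noise rate $\nu\in(0,1/2)$ is the assumption that a uniform $\mathbf u\in\mathbb F_2^r$ cannot be recovered with non-negligible probability from $(H,H\mathbf u\oplus\mathbf e)$. Here $H$ is a uniform matrix with $\mathrm{poly}(r)$ rows, and $\mathbf e$ has independent Bernoulli($\nu$) entries.

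**Theorem 6.** Consider the channel $\mathbf x\mapsto(A,A\mathbf x\oplus\mathbf e)$, where $A$ is a fresh uniform invertible $k\times k$ binary matrix and $\mathbf e$ is Bernoulli($\nu$) noise. Efficient feedback codes attain its Shannon capacity $1-h_b(\nu)$. Under LPN at noise rate $\nu$, every sequence of binary linear codes of constant positive rate, used without feedback and with a polynomial-size decoder, has negligible success probability.

The proof is in Appendix E.

### C. Efficient decoding alone

Call the noise $Z\in\{0,1\}^k$ *samplable* if a polynomial-size circuit generates it from uniform bits. One-way functions below are likewise computed by polynomial-size circuits.

**Theorem 7.** Consider a memoryless additive channel with samplable noise $Z$. Let the decoder have polynomial size and the encoder be unrestricted.

(a) Suppose a polynomial-size circuit distinguishes $Z$ from uniform with advantage at least $1/\mathrm{poly}(k)$ for all large $k$. Then feedback codes have rate $1-H(Z)/k-o(1)$ with vanishing error probability. If instead $Z$ is pseudorandom, every code, with or without feedback, succeeds with probability at most $2^{-K}+k^{-\omega(1)}$.

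(b) If one-way functions exist, there is a samplable $Z$ for which feedback codes attain rate $1$ and codes without feedback attain no positive rate.

(c) If one-way functions do not exist, then for every samplable $Z$ and $\delta>0$, efficient codes without feedback have rate at least $1-(H(Z)+3)/k$ and error probability at most $\delta$, for infinitely many $k$.

The proof is in Appendix F.

## VIII. Discussion and extensions

### A. The comparison class

The EB class allows feedback, randomness, rate adaptation and dependence on time. It does not allow memory between blocks. Formula (2) is not claimed for polynomial-time systems whose memory spans the whole transmission. Corollary 3.2 has no such restriction, because an entire code for a memoryless channel can be treated as one block.

As in [1], convergence to capacity is not uniform over noise sequences, since the best reference program may be arbitrarily long. For a given compressor, the bound (1) is uniform.

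### B. Other comments

The gaps in Sections VI and VII require growing symbols. On a fixed finite memoryless channel, concatenated codes already approach capacity in polynomial time.

Theorem 4 is unconditional, but concerns oracle circuits. Theorem 5 has no oracle, but its channel is not additive, and SVDDH is stronger than the usual Diffie–Hellman assumption. It remains open whether one-way functions or LPN give a gap for all codes when both ends are efficient. A formula for the efficient capacity without feedback is also open.

## IX. Conclusion

For efficient block systems with output feedback, the capacity of the binary additive channel is one minus the efficient block compressibility of its noise. One system attains this capacity on every individual sequence in nearly linear time. With a black-box compressor, attaining the compression-based rate can require full-rate feedback. Under SVDDH, Shannon's theorem that feedback does not increase the capacity of a memoryless channel fails for polynomial-size codes on large symbols.

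## Appendix

### A. Proof of Theorem 1

The compressor's coins are the coins of the system, together with independent uniform masks $\mathbf U_i\in\{0,1\}^k$. It maintains a string, starting from $\mathbf s_0=0^k$. For $i=1,\ldots,k$, it does the following.

1. Set $\mathbf m_i$ to the first $k$ bits of $\mathbf s_{i-1}$, added modulo 2 to $\mathbf U_i$.
2. Simulate block $i$ with message $\mathbf m_i$ and noise $\mathbf z_i$. Let $\mathbf y_i$ be the output and $\Gamma_i$ the credit. Let the bit $f_i$ indicate whether the decoded string is a prefix of $\mathbf m_i$.
3. Form $\mathbf s_i$ by deleting the first $\Gamma_i$ bits of $\mathbf s_{i-1}$ and prepending $f_i\mathbf y_i$.

Every $\mathbf s_i$ has at least $k$ bits, so the steps are well defined. The output is $\mathbf s_k$, of length $k+\sum_i(k+1-\Gamma_i)$. Because of the mask, $\mathbf m_i$ is uniform and independent of the system's coins in block $i$. Hence $\mathbb E\Gamma_i=c_i$, which gives the stated length.

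To invert step $i$, read $f_i$ and $\mathbf y_i$ from $\mathbf s_i$. If $f_i=0$, nothing was deleted. If $f_i=1$, run the decoder on $\mathbf y_i$ and remove the mask from its output to obtain the deleted bits. This restores $\mathbf s_{i-1}$, and hence all of $\mathbf m_i$. Running the encoder with message $\mathbf m_i$ and feedback $\mathbf y_i$ gives $\mathbf x_i$. Finally, $\mathbf z_i=\mathbf y_i\oplus\mathbf x_i$. This works for every value of the coins. ∎

### B. Proof of Theorem 2

#### 1) The communication scheme

Set
$$w=\lceil\log(b+1)\rceil+\lceil\log k\rceil,\qquad d=\lceil\log(n/\epsilon)\rceil+2.$$
Then $w\le d$. Assume $d\le k$, since otherwise the right side of (1) is negative.

A string $\mathbf u$ is *good at $i$* if $\sigma_i(\mathbf u)\ge d$. Block $i$ is *good* if $\mathbf z_i$ is good at $i$. The *link* of a good block consists of $i$ and $|\mathsf C_i(\mathbf z_i)|$, written in $w$ bits, followed by $\mathsf C_i(\mathbf z_i)$. Its length is $w+k-\sigma_i(\mathbf z_i)\le k$. The encoder holds a current link, initially the null link $0^w$.

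Let $\gamma\le1$ be the least integer power of two that is at least $\sqrt{k/b}$. The common coins make each block a *pilot block* independently with probability $\gamma$, and a *data block* otherwise. They also supply independent uniform strings $\mathbf V_i\in\{0,1\}^k$.

*Data blocks.* The encoder sends the current link, followed by the next message bits, for a total of $k$ bits. It then computes $\mathbf z_i$ from the feedback. If the block is good, it advances past those message bits and makes this block's link current. Otherwise it changes nothing.

*Pilot blocks.* The encoder holds a $k$-bit register, initially the null link padded with zeros. If the next register bit is $0$, it sends $0^k$. If it is $1$, it sends $\mathbf V_i$.

Both ends test whether $\mathbf y_i$ and $\mathbf y_i\oplus\mathbf V_i$ are good at $i$. If only the first is good, the bit is read as $0$. If only the second is good, it is read as $1$. Otherwise no bit is read, and the same bit is sent in the next pilot. Whenever $k$ bits have been read, the encoder reloads the register with the current link, padded with zeros.

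*Decoding.* The receiver takes the link in the last completely read register. This link identifies a block $i$ and gives $\mathbf z_i$, and hence $\mathbf x_i$. The input $\mathbf x_i$ contains message bits and the preceding link. The receiver continues until it reaches the null link, and outputs the message bits in their original order. It outputs nothing if no register was completed, or if a link is malformed or does not point to an earlier data block.

#### 2) Analysis

Fix the noise and the compressor's coins, and write $\sigma_i=\sigma_i(\mathbf z_i)$. The set of good blocks is then fixed.

Since $\mathsf C_i$ is injective, fewer than $2^{k-d+1}$ strings are good at $i$. In a pilot block, the true candidate is $\mathbf z_i$ and the false candidate is $\mathbf z_i\oplus\mathbf V_i$, which is uniform. Except with probability $b2^{1-d}\le\epsilon$, no false candidate is good. In that case exactly the good pilots deliver bits, all these bits are correct, and the decoder outputs a prefix of the message.

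Let $t$ be the block after which the last completely read register was loaded, with $t=0$ if it is the initial register or there is none. Every good data block up to $t$ is recovered. The first carries $k-w$ message bits. Each later one carries $\sigma_j-w$ bits, where $j$ is the preceding good data block. The number of delivered bits is therefore at least
$$\sum_{\text{good data blocks } i\le t}(\sigma_i-w). \tag{7}$$

It remains to count the good blocks omitted from (7). The expected number of pilots is $\gamma b\in[\sqrt n,2\sqrt n)$, and $\sqrt n\ge k$. By the Chernoff bound, there are at most $4\sqrt n$ pilots, except with probability $e^{-k/3}$.

Fewer than $2k$ good pilots occur after $t$. Put $N=\lceil4k/\gamma\rceil$. If at least $N$ good blocks follow $t$, then the last $N$ good blocks contain fewer than $2k$ pilots. These blocks form a fixed set with at least $4k$ pilots in expectation, so this has probability at most $e^{-k/2}$. Otherwise, at most $N-1\le4\sqrt n$ good blocks follow $t$.

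Thus at most $8\sqrt n$ good blocks are omitted, each with saving at most $k$. Every other block contributes at least $\sigma_i-d$, counting zero for a block that is not good. Hence (7) is at least $\sum_i\sigma_i-bd-8k\sqrt n$. Dividing by $n$ gives (1). The complexity claims follow from the description of the scheme. ∎

### C. Proof of Theorem 3 and its corollaries

*The capacity formula.* Apply Theorem 1 to consecutive groups of $k$ blocks of an efficient system. The resulting compressor is efficient, since $k^2=n^{o(1)}$. Its expected length, divided by $n$, is at most
$$1-\frac1n\sum_i c_i+\frac2k+\frac{k^2}{n}.$$
Hence $C_{\rm EB}\le1-\rho_{\rm EB}$.

Conversely, given an efficient compressor, run the scheme of Theorem 2 separately on each group of $k^3$ blocks, with $\epsilon=1/k$. This is an efficient block system of length $k^4$. Its failure probability and the overhead in (1) both vanish. Hence $C_{\rm EB}\ge1-\rho_{\rm EB}$.

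*The universal system.* Fix a small $\alpha\in(0,1/2)$ and put $\kappa=\lfloor n^\alpha\rfloor$. A compressor of block length $\kappa$ is defined as follows. It tries every program of at most $\log\kappa$ bits, interpreted as a compressor–decompressor pair, and every $k\le\sqrt\kappa$. Each pair $(k,i)$ is assigned its own $\kappa$ common coins.

For each choice, it runs the program on every block $\mathbf z_i$ of length $k$ that lies wholly within the current $\kappa$-block. Compression and decompression are each limited to $\kappa$ steps. The compressed string is kept if it is shorter than $k$ and decompresses correctly. Otherwise the block is stored unchanged. Each piece is preceded by its length, and the incomplete blocks at the two ends are stored unchanged.

The output is the shortest description found, preceded by $O(\log\kappa)$ bits that name the program and $k$. This compressor is lossless. Its running time per block is $\kappa^{O(1)}$, with an absolute exponent.

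Now fix any efficient compressor, with block length $k=k(n)$ and savings $\sigma_i$. For large $n$, it is among those tried and meets the time limit. The total saving of the new compressor is then at least
$$\sum_i\sigma_i-O\Big(\frac{n\log k}{k}+\frac{n(k+\log\kappa)}{\kappa}+\kappa\Big)=\sum_i\sigma_i-o(n).$$
The $\sigma_i$ are independent and lie in $[0,k]$, so their sum has variance at most $nk=o(n^2)$. With probability tending to one, it is within $o(n)$ of its mean.

Apply Theorem 2 with block length $\kappa$, $b=\lfloor n/\kappa\rfloor$ and $\epsilon=1/n$. The overhead vanishes because $0<\alpha<1/2$. Choosing the comparison compressor within $\delta/2$ of $\rho_{\rm EB}(\mathbf z)$ proves the rate claim. The running time is $n\kappa^{O(1)}$, which is $O(n^{1+\eta})$ for small enough $\alpha$. ∎

*Proof of Corollary 3.1.* By [2, Theorem 2], LZ78 encodes any $k$-bit string with at most $k\delta_s(k)$ bits more than the best information-lossless $s$-state encoder, where $\delta_s(k)\to0$ for each fixed $s$. An $s$-state encoder for the whole sequence, started in the appropriate state, is an $s$-state encoder for each block. Restarting LZ78 on blocks of length $\lceil\log n\rceil$ therefore shows that $\rho_{\rm EB}\le\rho$. The Champernowne example was explained in Section II. ∎

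*Proof of Corollary 3.2.* An efficient feedback code of rate $R\le1$ and error probability $\epsilon$ is a block system of length $k'=bk$, with mean credit $(1-\epsilon)Rk'$. Theorem 1, with its coins fixed at their best values, gives a polynomial-size compressor of ratio at most $1-(1-\epsilon)R+2/k'$.

Conversely, apply Theorem 2 to a compressor of length $k'=bk$, with $k'^3$ blocks and $\epsilon=1/k'$. By Chebyshev's inequality, the rate is at least $1-\mathbb E|\mathsf C|/k'-o(1)$ with probability tending to one. Fixing the message length accordingly gives the code. ∎

### D. Proof of Theorem 5

*With feedback.* Given the output (6), anyone who knows $x$ finds $s$ by testing both values of each bit. Anyone who knows $s$ finds $x$ in the same way.

In each of $k$ uses, the encoder sends the key of the preceding use, which it obtains from feedback, and $k-\lambda$ message bits. The first use carries a dummy key. In $\lambda$ further uses, it sends the bits of the last key as the inputs $0^k$ and $1^k$, which the receiver can test directly. The receiver then recovers all inputs in reverse order. There is no error, and the rate is $(k-\lambda)/(k+\lambda)$.

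*Without feedback.* Suppose the success probability is at least $\epsilon\ge1/\mathrm{poly}(k)$ and that $K/(b\log k)\to\infty$ along a subsequence. Fix the coins of the code without decreasing its success probability.

Let $\mathcal M_0$ be the set of messages decoded correctly with probability at least $\epsilon/2$. Then $|\mathcal M_0|\ge\epsilon2^{K-1}$, so
$$\Lambda:=|\mathcal M_0|^{1/(b+1)}=k^{\omega(1)}.$$

Apply a standard sunflower-type pruning to this set. Suppose that, at some position not yet fixed, more than a fraction $1/\Lambda$ of the remaining messages have the same input. Keep only those messages and declare the position fixed. This stops after at most $b$ steps, with a set $\mathcal M$ of at least $\Lambda$ messages. At every unfixed position, each input is used by at most a fraction $1/\Lambda$ of $\mathcal M$.

Define an ideal experiment that involves no message. At fixed positions, generate true channel outputs from the fixed inputs. At the other positions, use pairs with independent uniform exponents. Then run the decoder.

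Put $r=\lceil4/\epsilon\rceil$. Divide the lexicographically ordered message space into $r$ intervals, each containing at least $|\mathcal M|/(2r)$ members of $\mathcal M$. For one interval $J$, the ideal experiment decodes into $J$ with probability at most $\epsilon/4$.

In the real experiment, send a uniform message from $\mathcal M\cap J$. The decoded message lies in $J$ with probability at least $\epsilon/2$. At unfixed positions, every exponent in (6) takes any given value with probability at most $\max\{2r/\Lambda,2^{-\lambda}\}$, which is negligible.

A polynomial-size circuit, given the pairs at unfixed positions, can generate the other outputs, run the decoder, and test membership in $J$. It distinguishes the two experiments with advantage at least $\epsilon/4$. Taking uniform exponents for $k$ outside the subsequence gives a family that contradicts SVDDH. ∎

### E. Proof of Theorem 6

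*With feedback.* Multiplying the output by $A^{-1}$ gives an additive channel with noise $\mathbf z=A^{-1}\mathbf e$. Compress $\mathbf z$ by giving the weight of $A\mathbf z$ and its index among strings of that weight. The expected length is at most $kh_b(\nu)+O(\log k)$.

The scheme of Theorem 2 calls the compressor of a block only after that block, when both ends know its matrix. Apply the theorem conditionally on all matrices and noise vectors, with $b=k^3$ and $\epsilon=1/k$. Chebyshev's inequality gives the rate $1-h_b(\nu)-o(1)$.

*Without feedback.* Let the inputs be $\Phi_i\mathbf m$, where $\mathbf m\in\mathbb F_2^K$ and $K\ge Rbk$ for a constant $0<R\le1$. Put $r=\lfloor Rk/4\rfloor$.

Start with $V=\mathbb F_2^K$. While some $\Phi_i$ has rank between $1$ and $2r-1$ on $V$, replace $V$ by $V\cap\ker\Phi_i$. Each position is used at most once. At the end, $\dim V\ge K-2rb\ge2r$, and each $\Phi_i$ has rank zero or at least $2r$ on $V$.

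For a uniform linear map $L:\mathbb F_2^r\to V$, the probability that $L$ is not injective is at most $2^{-r}$. The same holds for $\Phi_iL$ whenever $\Phi_i$ has positive rank on $V$. For large $k$, one can therefore fix an injective $L$ such that every $\Phi_iL$ is zero or injective.

Given LPN samples with secret $\mathbf u$, choose a uniform $\mathbf m_0$ and simulate the transmission of $\mathbf m=\mathbf m_0\oplus L\mathbf u$. Positions with $\Phi_iL=0$ can be simulated directly.

At any other position, take $k$ fresh samples $(H_i,H_i\mathbf u\oplus\mathbf e_i)$. The matrix $H_i$ has full column rank except with probability $2^{r-k}$. Choose $A_i$ uniformly among invertible matrices satisfying $A_i\Phi_iL=H_i$. Invertible matrices act transitively on full-rank $k\times r$ matrices, so $A_i$ is uniform. Output
$$\big(A_i,\ A_i\Phi_i\mathbf m_0\oplus H_i\mathbf u\oplus\mathbf e_i\big)=\big(A_i,\ A_i\Phi_i\mathbf m\oplus\mathbf e_i\big).$$
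Up to a negligible error, this is a transmission of a uniform message. Recovering $\mathbf m$ gives $\mathbf u$, so the decoder's success probability is negligible under LPN. ∎

### F. Proof of Theorem 7

Write $Z=F(U)$, with $U$ uniform on $\{0,1\}^m$ and $k\le m\le\mathrm{poly}(k)$. Let $P$ be the law of $Z$.

*(a)* A noise value is described by an index into a shared list of sampler inputs, an idea also used in [22]. Draw $\alpha,\beta$ uniformly from the field with $2^m$ elements. Let $\mathsf C(z)$ be the binary expansion of the least $1\le j<2^{k-1}$ with $F(\alpha j+\beta)=z$, or $z$ itself if there is none. Decompression is efficient.

The points $\alpha j+\beta$ are pairwise independent. Chebyshev's inequality gives $\Pr(|\mathsf C(z)|>t)\le2^{1-t}/P(z)$. Summing over $t$, with each term capped at one, yields $\mathbb E|\mathsf C(Z)|\le H(Z)+4$.

Let the distinguishing advantage be at least $k^{-c}$, for an integer $c\ge1$. Run the scheme of Appendix B with $\epsilon=1/k$, using $b=k^{2c+3}$ data blocks, no pilots, and fresh coins in each block. By the count leading to (7) and Chebyshev's inequality, the last link unlocks $b(k-H(Z)-o(k))$ message bits with probability tending to one.

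Send each bit of this link, padded to $k$ bits, in $k^{2c+1}$ further uses. Use zero inputs for a $0$ and independent uniform inputs for a $1$. The receiver thresholds the acceptance frequency of the distinguisher. By Hoeffding's inequality, each bit is wrong with probability at most $e^{-k/2}$. The additional uses number $o(b)$, and the receiver never calls $\mathsf C$.

Now let $Z$ be pseudorandom. Let $p_j$ be the success probability when the noise after use $j$ is replaced by uniform noise. Then $p_0\le2^{-K}$, and $p_b$ is the true success probability. To compare $p_j$ with $p_{j-1}$, fix the message, the coins and everything before use $j$. The input at use $j$ is then constant, and later outputs are uniform whatever the encoder does. Thus $|p_j-p_{j-1}|$ is bounded by the advantage of a polynomial-size distinguisher. Summing over $j$ proves the claim.

*(b)* One-way functions imply pseudorandom generators of any polynomial stretch [23]. Let $Z$ be a zero bit followed by $k-1$ pseudorandom bits, generated from a seed of length $\lceil\sqrt k\rceil$. The first bit distinguishes $Z$ from uniform, so (a) gives rate $1$ with feedback.

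Without feedback, fixing the message and coins fixes all inputs. A hybrid argument then replaces every generator output by uniform bits, at negligible cost. Only one bit per use remains informative, so the success probability is at most $2^{b-K}+k^{-\omega(1)}$.

*(c)* Take $b=km^2$. Since $0\le\log(1/P(Z))\le m$, the noise $Z^b$ lies with probability at least $1-1/k$ in a fixed set of at most $2^{b(H(Z)+1)}$ sequences. By random linear hashing, there is a matrix with $\lceil b(H(Z)+2)\rceil$ rows, and a function $\varphi$ of its syndrome, such that $\varphi$ returns $Z^b$ with probability $1-o(1)$. Use the kernel of this matrix as the code.

Impagliazzo and Luby [24] showed that, if one-way functions do not exist, every efficiently computable $f$ can be inverted in distribution. Precisely, there is an efficient randomized $I$ such that, for infinitely many $k$, the pair $(I(f(\xi)),f(\xi))$ is within statistical distance $\delta/2$ of $(\xi,f(\xi))$, for uniform $\xi$.

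Apply this to the map from sampler inputs to the syndrome. The noise generated from the inverter's output agrees with $\varphi$ except with probability $\delta/2+o(1)$. It therefore equals the true noise except with probability $\delta/2+o(1)$. Subtracting it recovers the codeword. ∎
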